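# Well-Chosen Multi-Type Spanning Forests for Smoothing on Graphs of Any Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Averaging a signal over the trees of a random multi-type spanning forest gives an unbiased estimate of its Tikhonov smoothing. On a graph with $n$ nodes, $O(\varepsilon^{-2}\log n)$ independent forests are $\varepsilon$-accurate for all signals at once. We ask whether this number must grow with $n$ when the forests may be *chosen*, and show that it need not. For any weights and any connection, $(\varepsilon^{-1}\log(2+d_{\max}/q))^{4+o(1)}$ equally weighted forests suffice, where $q$ is the regularization parameter. The result is a nonlinear statement of Kadison–Singer type, and holds for any ridge regression problem.

## Introduction

Random spanning forests replace the solution of a linear system by local averages. Jaquard, Amblard, Barthelmé and Tremblay [1] carried this idea over to graphs with a *connection*, that is, with a rotation on each edge. They used it for smoothing and for angular synchronization.

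**Smoothing by forests.** Let $\mathsf L_\theta$ be the connection Laplacian of a graph with $n$ nodes, and let $q>0$. Tikhonov smoothing applies the operator
$$\mathsf K=q(\mathsf L_\theta+q\mathsf I)^{-1}.$$
A *multi-type spanning forest* (MTSF) $F$ splits the graph into trees and unicycles. It defines an operator $\mathsf S_F$, which averages a signal over each tree, taking the rotations into account, and returns zero on the unicycles. Call forests $F_1,\dots,F_m$ *$\varepsilon$-accurate* if
$$\Big\|\frac1m\sum_{k=1}^m\mathsf S_{F_k}-\mathsf K\Big\|\le\varepsilon$$
in operator norm. Such a family smooths every signal in time $O(mn)$. It is shown in [1] that $m\ge6\varepsilon^{-2}\log(n/\delta)$ independent random MTSFs are $\varepsilon$-accurate with probability at least $1-\delta$.

**Choosing instead of sampling.** The authors of [1] suggest re-using one family of forests throughout a power iteration. A family that is re-used could as well be selected with care, which leads to our question:

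> *Does the size of the smallest $\varepsilon$-accurate family have to grow with the graph?*

For general averages of projections, it does. Index the coordinates by the $m$-element subsets of $\{1,\dots,2m\}$, and let $P_j$ project onto the coordinates that contain $j$. The mean of the $P_j$ is $\mathsf I/2$, yet every average of $m$ of them has eigenvalue $1$. Removing the logarithm must therefore use the structure of forests.

### Our contributions

Informally, our main result reads as follows (the precise form is Theorem 2.1). Here $d_{\max}$ is the largest weighted degree.

**Theorem 0.1.** *Every weighted graph with a connection has an $\varepsilon$-accurate family of*
$$\Big(\frac{\log(2+d_{\max}/q)}{\varepsilon}\Big)^{4+o(1)}$$
*MTSFs, whatever its number of nodes.*

When $q$ is proportional to the largest degree, the number of forests thus depends on $\varepsilon$ only. No weak-inconsistency condition is required.

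**Complements.** Independent forests do need $\Omega(\log n)$ samples, and chosen forests may need $\Omega(\varepsilon^{-2}/\log(1/\varepsilon))$. The second bound is attained, up to its logarithm, when $q$ is a large enough multiple of $d_{\max}$. If the averaging blocks need not be connected, the dependence on $q$ disappears as well.

**Scope.** These are existence results with large constants, and we claim no practical algorithm. For general $q$, we do not close the gap between the exponents $2$ and $4$.

### Related Work

Forest estimators for smoothing originate in [2], and MTSFs were used for sparsification in [3]. The guarantees of [1, 3] for all signals rest on matrix concentration, and carry the logarithm of a dimension.

For *linear* sums of rank-one matrices, that logarithm was removed by Batson, Spielman and Srivastava [4] using weights, and by Marcus, Spielman and Srivastava [5] without weights. Extensions cover signings [6], matrices of small trace [7] and strongly Rayleigh distributions [8]. None of these applies directly here. The matrix $\mathsf S_F$ may have trace of order $n$, and it depends nonlinearly on the edges of $F$. Applying [4] to single trees gives a reweighted collection of trees, which need not assemble into forests.

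Our construction derandomizes a contraction–deletion martingale of the kind used by Li and Schild [9]. Its main tool is a signing theorem that controls several sums, each at its own scale (Theorem 2.4). For one sum, this is known in the rank-one and small-trace settings [6, 7].

The proof of that theorem combines a resolvent barrier [4], made self-consistent as in Lehner's formula [10], with the dimension count of Beck and Fiala [11]. We claim no novelty for the idea of putting concave weights in such a potential and seeking directions of negative curvature. We attribute it, from memory, to recent preprints on the constructive Kadison–Singer problem by Ezeunala and Jiang and by Kathuria. Our proof is complete and uses none of their results.

### Organisation of the Paper

Section 1 describes forests as projections. Section 2 states the main theorem and presents the construction. Section 3 discusses sharpness, and Section 4 gives two consequences. The proofs for Sections 2 and 3 are in the Supplementary Material.

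## 1. Background

The letter $C$ denotes a universal constant, which may change from line to line. Matrix norms are operator norms, and $\preceq$ is the positive semidefinite order.

### 1.1 Connection Laplacian

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a graph. Each edge $e$ has an orientation $(s_e,t_e)$, a weight $w_e>0$ and an angle $\theta_e$. We set
$$b_e=\sqrt{w_e}\,\big(\delta_{t_e}-e^{-\iota\theta_e}\delta_{s_e}\big),\qquad \mathsf L_\theta=\sum_{e\in\mathcal E}b_eb_e^*.$$
A signal $f$ is orthogonal to $b_e$ exactly when $f(t_e)=e^{\iota\theta_e}f(s_e)$. One has $\|\mathsf L_\theta\|\le2d_{\max}$.

### 1.2 Forests as Projections

Call $F\subseteq\mathcal E$ *independent* if the vectors $(b_e)_{e\in F}$ are linearly independent. Let $\mathsf S_F$ be the orthogonal projection onto
$$W_F=\{b_e:e\in F\}^\perp .$$

On a connected component of $(\mathcal V,F)$, a signal of $W_F$ is determined by its value at one node. That value must vanish if some cycle of the component has a nontrivial total rotation. Hence $F$ is independent exactly when its components are trees or unicycles with nontrivial rotation. These are the edge sets of the MTSFs that occur in [1], and $\mathsf S_F$ is the Rao–Blackwellized estimator of that paper. Roots play no role, and we omit them.

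The random MTSF of [1] has law
$$\mathbf P(F)\propto\prod_{e\in F}w_e\prod_{\text{trees }T}q|T|\prod_{\text{cycles }\gamma}(2-2\cos\theta_\gamma),\tag{1}$$
where $|T|$ counts nodes and $\theta_\gamma$ is the total angle along $\gamma$. Section 3 uses two of its properties, both from [1].

- **(P1)** $\mathbf E\,\mathsf S_F=\mathsf K$.
- **(P2)** $F$ is determinantal with kernel $\big(b_e^*(\mathsf L_\theta+q\mathsf I)^{-1}b_{e'}\big)_{e,e'}$. By Hadamard's inequality, $\mathbf P(F'\subseteq F)\le\prod_{e\in F'}(2w_e/q)$.

## 2. Few Forests for Tikhonov Smoothing under a Connection

The definitions of independence and of $\mathsf S_F$ make sense for arbitrary vectors, and so does our main theorem.

**Theorem 2.1.** *Let $(b_e)_{e\in\mathcal E}$ be any finite family in $\mathbf C^n$. Let $\mathsf L=\sum_eb_eb_e^*$, $q>0$ and $\kappa=\|\mathsf L\|/q$. For every $m\ge2$, there are independent sets $F_1,\dots,F_m$ such that*
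$$\Big\|\frac1m\sum_{k=1}^m\mathsf S_{F_k}-q(\mathsf L+q\mathsf I)^{-1}\Big\|\le C\,\frac{(\log m)^{7/2}\,\log\big((2+\kappa)m\big)}{m^{1/4}}.$$

**Remark.** Let $\mathsf D$ be the degree matrix. The vectors $\mathsf D^{-1/2}b_e$ give the normalized smoothing problem of [1], for which $\kappa\le2/q$. The bound then does not depend on the graph at all.

One may also take for $b_e$ the columns of a design matrix. The hat matrix of ridge regression is then close to an average of $m$ least-squares hat matrices, each fitted on a subset of the features. The number $m$ is independent of the numbers of samples and features.

In the rest of this section, we rescale so that $q=1$.

### 2.1 Contracting Edges while Lowering the Weights

For $s\ge0$, let $\mathsf K(F,s)$ be the inverse of the compression of $\mathsf I+s\mathsf L$ to $W_F$, extended by zero on $W_F^\perp$. On a graph, this is the smoothing operator after contracting $F$ and multiplying all weights by $s$. It interpolates between the two objects of interest:
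$$\mathsf K(\emptyset,1)=(\mathsf I+\mathsf L)^{-1},\qquad\|\mathsf K(F,s)-\mathsf S_F\|\le s\kappa.\tag{2}$$
Lowering $s$ increases this operator, and enlarging $F$ decreases it. Both effects are explicit.

**Lemma 2.2.** *Let $B=\mathsf K(F,s)^{1/2}$ and $M=sB\mathsf LB$. Then $\|B\|\le1$ and $M\preceq\mathsf I$. For $\rho\ge0$ and $F'\subseteq\mathcal E$,*
$$\mathsf K(F,(1+\rho)s)=B(\mathsf I+\rho M)^{-1}B,\qquad \mathsf K(F\cup F',s)=B(\mathsf I-\Pi)B,$$
*where $\Pi$ is the orthogonal projection onto the span of $\{Bb_e:e\in F'\}$.*

We would like $\Pi$ to compensate for $\rho M$. One projection cannot do so, but the next proposition shows that $m$ projections can do so on average.

**Proposition 2.3.** *Let $m\ge4^8$, $J=\lfloor\log_4m\rfloor$ and $\rho=2^{-J}$. For $k=1,\dots,m$, let $\|B_k\|\le1$ and*
$$M_k=\sum_{i\in\mathcal I_k}\mu_iv_iv_i^*\preceq\mathsf I,$$
*where $\mathcal I_k$ is finite, the $v_i$ are unit vectors and $\mu_i\ge0$. Then one can select a linearly independent subfamily of each $(v_i)_{i\in\mathcal I_k}$ so that the orthogonal projections $\Pi_k$ onto their spans satisfy*
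$$\Big\|\sum_{k=1}^mB_k(\Pi_k-\rho M_k)B_k^*\Big\|\le CJ^{7/2}m^{1/4}.$$

The forests are grown together, as follows.

**Algorithm 1 (joint construction of $m$ forests).**

1. Set $s\leftarrow1$ and $F_k\leftarrow\emptyset$ for all $k$.
2. While $s>1/((2+\kappa)m)$:
   - set $s\leftarrow s/(1+\rho)$ and $B_k\leftarrow\mathsf K(F_k,s)^{1/2}$;
   - apply Proposition 2.3 to $M_k=s\sum_e(B_kb_e)(B_kb_e)^*$, after normalizing the nonzero vectors $B_kb_e$;
   - add the edges selected for $M_k$ to $F_k$.
3. Output $F_1,\dots,F_m$.

### 2.2 Signing at Several Scales

Proposition 2.3 makes two demands. The selected rank-one matrices, summed over all forests, must be close to their target. The vectors selected within one forest must also be nearly orthogonal, so that their sum is nearly a projection.

The first demand concerns a large sum, and the second concerns sums of order one. Merging them into one block-diagonal problem would impose on the first the poor relative accuracy of the second. The following theorem keeps the scales apart.

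**Theorem 2.4.** *For $l=1,\dots,r$, let $(A_i^{(l)})_{i\in\mathcal I}$ be a finite family of positive semidefinite matrices, whose dimension may depend on $l$. There are signs $x_i\in\{-1,1\}$ such that, for every $l$,*
$$\Big\|\sum_ix_iA_i^{(l)}\Big\|\le300\sqrt r\;\Big\|\sum_i\operatorname{tr}\big(A_i^{(l)}\big)A_i^{(l)}\Big\|^{1/2}.$$

## 3. How Many Forests Are Needed

Both lower bounds below hold for unweighted graphs with the trivial connection. The first shows that the forests do have to be chosen.

**Proposition 3.1.**

1. *On the path with $n$ nodes and $q=2$, draw $m\le\frac13\log_2n$ independent forests from (1). Their error is at least $1/3$ with probability tending to one as $n\to\infty$.*
2. *For each $\lambda\ge1$ there is $c_\lambda>0$ with the following property. For all small $\varepsilon$, there are a graph and $q\ge\lambda d_{\max}$ for which every $\varepsilon$-accurate family has at least $c_\lambda\varepsilon^{-2}/\log(1/\varepsilon)$ forests.*

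When the smoothing is mild, components are small enough to be selected first and packed into forests afterwards. This nearly matches the second bound.

**Theorem 3.2.** *There is a universal $\lambda_0$ such that, for any weights and connection with $q\ge\lambda_0d_{\max}$, and any $m\ge1$, some family of $m$ MTSFs is $(C/\sqrt m)$-accurate.*

## 4. Two Consequences

### 4.1 Angular Synchronization with Re-Used Forests

The spectral relaxation of angular synchronization asks for a top unit eigenvector $u$ of $\mathsf K$. Let $\mu_1>\mu_2$ be the two largest eigenvalues of $\mathsf K$. A power iteration that re-uses an $\varepsilon$-accurate family computes instead a top unit eigenvector $\hat u$ of $\frac1m\sum_k\mathsf S_{F_k}$.

By Weyl's inequality, $\|(\mathsf K-\mu_1\mathsf I)\hat u\|\le2\varepsilon$. Therefore
$$\sin\angle(\hat u,u)\le\frac{2\varepsilon}{\mu_1-\mu_2}.$$
By Theorem 2.1, the number of forests to store is bounded in terms of the gap, the precision and $\kappa$ alone.

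### 4.2 Averaging over Disconnected Blocks

Call *block average* an orthogonal projection whose range is spanned by vectors with disjoint supports, each of constant modulus on its support. It is applied in time $O(n)$, like $\mathsf S_F$, but its blocks need not be connected.

**Corollary 4.1.** *For every graph, every connection and every $q>0$, the operator $\mathsf K$ is within $\varepsilon$ of the mean of $\varepsilon^{-4-o(1)}$ block averages.*

*Proof.* Let $q_1=q/\varepsilon$, $\mathsf K_1=q_1(\mathsf L_\theta+q_1\mathsf I)^{-1}$ and $\mathsf L'=q_1(\mathsf I-\mathsf K_1)$. On an eigenvector of $\mathsf L_\theta$ with eigenvalue $qy$, the operator $q(\mathsf L'+q\mathsf I)^{-1}-\mathsf K$ acts as
$$\frac{\varepsilon y^2}{(1+y)(1+y+\varepsilon y)}\in[0,\varepsilon].$$

The maximum principle gives $\|\mathsf K_1g\|_\infty\le\|g\|_\infty$, so $\mathsf L'$ is diagonally dominant. It is therefore a sum of matrices $bb^*$, where each $b$ has one nonzero entry or two of equal modulus. For such vectors, every $\mathsf S_F$ is a block average. Apply Theorem 2.1 to $\mathsf L'$, for which $\kappa\le1/\varepsilon$, and rescale $\varepsilon$. ∎

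## 5. Conclusion and Perspectives

The factor $\log n$ in the forest approximation of $\mathsf K$ comes from independent sampling. Forests grown together avoid it, with equal weights and an unchanged estimator.

Three questions remain open. i) Do $O(\varepsilon^{-2})$ forests suffice for every fixed $\kappa$, as Theorem 3.2 suggests? ii) Is the dependence on $\kappa$ necessary? By Corollary 4.1, it could only come from requiring the blocks to be trees of the graph. iii) Can a good family be found at a cost comparable to sampling it?

---

# Supplementary Material

## A. Proof of Theorem 2.4

There are finitely many signings, so by continuity we may assume that all matrices are positive definite. Set $c=10^4r$ and $\chi(y)=2-y^2$. On $[-1,1]$ we have $1\le\chi\le2$ and $|\chi'|\le2$.

**A feasible set for one family.** Fix one family $(A_i)$, and put
$$\sigma^2=\Big\|\sum_i\operatorname{tr}(A_i)A_i\Big\|,\qquad t=\sqrt{8c}\,\sigma\le300\sqrt r\,\sigma,\qquad H(a)=t\mathsf I-\sum_ia_iA_i.$$
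When $H(a)\succ0$, let $p_i(a)=\operatorname{tr}(A_iH(a)^{-1})$. This is nondecreasing in each coordinate of $a$.

Let $x\in[-1,1]^{\mathcal I}$, and call $i$ *free* if $|x_i|<1$. A vector $a$ is a *witness* for $x$ if:

- $x_i\le a_i\le1$ for all $i$, and $H(a)\succeq0$;
- for each free $i$ with $a_i<1$, we have $H(a)\succ0$ and
$$g_i(x,a):=a_i-x_i-c\chi(x_i)p_i(a)\ge0.\tag{3}$$

Let $\Omega$ be the set of points that have a witness. Every $x\in\Omega$ satisfies $\sum_ix_iA_i\preceq t\mathsf I$.

Condition (3) forces $p_i(a)\le2/c$, which bounds $H(a)^{-1}$ because $A_i\succ0$. The requirement on index $i$ is thus a union of three closed conditions: $|x_i|=1$, or $a_i=1$, or $H(a)\succ0$ together with (3). The pairs $(x,a)$ therefore form a compact set, and $\Omega$ is compact.

Moreover $0\in\Omega$. Indeed, $a_i=\min(1,4c\operatorname{tr}(A_i)/t)$ gives $H(a)\succeq\frac t2\mathsf I$, and hence $c\chi(0)p_i(a)\le4c\operatorname{tr}(A_i)/t$.

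**Lemma A.1.** *Let $x\in\Omega$ have $N$ free coordinates. Among the vectors supported on these coordinates, there is a subspace of codimension at most $N/(4r)$, each of whose elements $h$ satisfies $x+sh\in\Omega$ for all small $|s|$.*

The theorem follows from this lemma. Let $\Omega_l$ be the set attached to family $l$. Maximize $\|x\|_2^2$ over the nonempty compact set $\bigcap_l(\Omega_l\cap-\Omega_l)$. If the maximizer had $N\ge1$ free coordinates, the $2r$ subspaces would have total codimension at most $N/2$ and would share some $h\ne0$. One of $x\pm sh$ would then have a larger norm. The maximizer is therefore a signing, and it satisfies all the bounds.

*Proof of Lemma A.1.* Take a witness that minimizes $\sum_ia_i$, and let $R$ be the set of free $i$ with $a_i<1$. If $R$ is empty, the same witness serves in every direction.

Otherwise $g_i=0$ for all $i\in R$, since any slack would let us lower $a_i$. We keep $a$ fixed outside $R$. For small perturbations, only the inequalities (3) for $i\in R$ need to be maintained, and they involve $x$ only through its coordinates in $R$. From now on, all vectors are indexed by $R$.

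Write $X=H(a)^{-1}$, $\chi_i=\chi(x_i)$ and $\chi_i'=\chi'(x_i)$. Define
$$\Theta_{ij}=\operatorname{tr}(A_iXA_jX),\qquad P_{ij}=c\chi_i\Theta_{ij}.$$
Then $0<\Theta_{ij}\le p_ip_j$, and the Jacobian of $g$ with respect to $a$ is $\mathsf I-P$.

If the Perron eigenvalue of $P$ is not $1$, move $a$ slightly along the Perron vector, with the appropriate sign. This makes every $g_i$ positive, and all directions $h$ are again allowed.

We may thus assume that the Perron eigenvalue is $1$. Let $\xi>0$ be a left Perron vector:
$$\sum_ic\,\xi_i\chi_i\Theta_{ij}=\xi_j.\tag{4}$$
We use the Euclidean norm $|u|^2=\sum_i\xi_ip_iu_i^2$.

**Two forms of small trace.** For $u\in\mathbf R^R$, let $A_u=\sum_ju_jA_j$, and let $\Theta u/p$ be the vector with entries $(\Theta u)_i/p_i$. With $Y=\sum_ic\,\xi_i\chi_iXA_iX$, consider the nonnegative quadratic forms
$$Q_1(u)=c\,|\Theta u/p|^2,\qquad Q_2(u)=\operatorname{tr}(YA_uXA_u).$$
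Using (4), $\Theta_{ij}\le p_ip_j$ and $A_jXA_j\preceq p_jA_j$, we find
$$Q_1(\delta_j)=c\sum_i\frac{\xi_i\Theta_{ij}^2}{p_i}\le p_j\sum_ic\,\xi_i\Theta_{ij}\le\xi_jp_j,\qquad Q_2(\delta_j)\le p_j\operatorname{tr}(YA_j)=\xi_jp_j.$$
So $Q_1+Q_2$ has trace at most $2|R|$ with respect to $|\cdot|$. Hence there is a subspace $\mathcal U$, of codimension at most $|R|/(4r)$, on which $Q_1+Q_2\le8r|\cdot|^2$. For $u\in\mathcal U$,
$$|\Theta u/p|\le0.03\,|u|,\qquad Q_2(u)\le8r|u|^2.\tag{5}$$

**First order.** The functions $g_i(x+sh,a+su)$ have zero derivative at $s=0$ when
$$u_i=(1+c\chi_i'p_i)h_i+c\chi_i(\Theta u)_i\qquad(i\in R).\tag{6}$$
Since $c\chi_ip_i=a_i-x_i\le2$, a solution with $u\in\mathcal U$ satisfies
$$|u|\le5|h|+2|\Theta u/p|\le5|h|+0.06|u|,\qquad\text{so}\qquad|u|\le6|h|.$$
The solutions $(u,h)\in\mathcal U\times\mathbf R^R$ of the $|R|$ equations (6) form a space of dimension at least $\dim\mathcal U$. By the last inequality, the projection onto $h$ is injective on that space. Its image therefore has codimension at most $|R|/(4r)$. We show that this image is a suitable subspace.

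**Second order.** Take such a solution with $h\ne0$, and any $z\in\mathbf R^R$. Expanding the resolvent gives
$$g_i(x+sh,\;a+su+s^2z)=s^2\big[((\mathsf I-P)z)_i-\zeta_i\big]+O(s^3),$$
where
$$\zeta_i=c\chi_i\operatorname{tr}(A_iXA_uXA_uX)+c\chi_i'h_i(\Theta u)_i-c\,p_ih_i^2.$$
By the Cauchy–Schwarz inequality and (5),
$$\xi^\top\zeta\le Q_2(u)+2c\,|h|\,|\Theta u/p|-c|h|^2\le(288r+0.36c-c)|h|^2<0.$$
The range of $\mathsf I-P$ is $\xi^\perp$. We can therefore solve $(\mathsf I-P)z=\zeta+\eta\mathbf 1$, with $\eta=-\xi^\top\zeta/\xi^\top\mathbf 1>0$. For this $z$, every $g_i$ is positive for small $s\ne0$. ∎

## B. Proof of Proposition 2.3

If a family has traces at most $\tau$ and its sum has norm at most $\Sigma$, the bound of Theorem 2.4 is at most $300\sqrt{r\tau\Sigma}$. We only use the theorem in this form. We begin by passing from signs to subsets, by the binary rounding of [12].

**Lemma B.1.** *Let $\mu\in[0,1]^{\mathcal I}$. For $l=1,2$, let the $A_i^{(l)}$ be positive semidefinite with traces at most $\tau$, and suppose $\|\sum_i\mu_iA_i^{(l)}\|\le\Sigma_l$. Then some $E\subseteq\mathcal I$ satisfies, for both $l$,*
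$$\Big\|\sum_{i\in E}A_i^{(l)}-\sum_i\mu_iA_i^{(l)}\Big\|\le C\big(\sqrt{\tau\Sigma_l}+\tau\big).$$

*Proof.* By approximation from below, assume that all $\mu_i$ are multiples of $2^{-j_0}$. For $j=j_0,\dots,1$, apply Theorem 2.4 to the indices for which $2^j\mu_i$ is odd, and replace $\mu_i$ by $\mu_i+2^{-j}x_i$. This ends with a vector in $\{0,1\}^{\mathcal I}$.

Let $\Sigma_l^*$ be the largest norm taken by the $l$-th weighted sum during the process. The indices treated at step $j$ have $\mu_i\ge2^{-j}$, so this step changes the sum by at most $C2^{-j/2}\sqrt{\tau\Sigma_l^*}$. The total change is at most $C\sqrt{\tau\Sigma_l^*}$. In particular $\Sigma_l^*\le\Sigma_l+C\sqrt{\tau\Sigma_l^*}$, which gives $\sqrt{\Sigma_l^*}\le\sqrt{\Sigma_l}+C\sqrt\tau$. ∎

**Notation and first selection.** Let $\mathcal I$ be the disjoint union of the $\mathcal I_k$. Since $M_k\preceq\mathsf I$, all $\mu_i$ are at most $1$. For $i\in\mathcal I_k$, put $A_i=B_kv_iv_i^*B_k^*$, so that $\operatorname{tr}A_i\le1$. Write
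$$A(E)=\sum_{i\in E}A_i,\qquad A_*=\sum_i\mu_iA_i=\sum_kB_kM_kB_k^*\preceq m\mathsf I.$$
Let $\tilde v_i$ be $v_i$ placed in the $k$-th summand of a direct sum of $m$ spaces. The Gram matrix of the $\tilde v_i$ is $\mathsf I+N$, where $N$ is block diagonal with zero diagonal. We write $N_E$ for its principal submatrix on $E$.

Lemma B.1, applied to the families $A_i$ and $\tilde v_i\tilde v_i^*$, gives a set $E_0$ with
$$\|A(E_0)-A_*\|\le C\sqrt m,\qquad\|N_{E_0}\|\le C.\tag{7}$$

We now halve this set $J$ times, where $J\ge8$. As in classical paving arguments [13], we reduce the columns of $N$ in order to reduce its norm. Here the columns will be small only on average over the forests. We therefore allow a separate bound $\omega_i>0$ for each index, and maintain
$$N_E^2\preceq\operatorname{diag}(\omega_i)_{i\in E}.\tag{8}$$
On $E_0$, we take all $\omega_i$ equal to one large constant.

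**One halving.** Let $E=E_j$. Let $y_i$ be the $i$-th column of $N_E$, and $\nu_i=\|y_i\|^2$. By (7), $\nu_i\le C$. We track three quantities:
$$\alpha_j=\|A(E)\|,\qquad\beta_j=\Big\|\sum_{i\in E}\nu_iA_i\Big\|,\qquad\gamma_j=\Big\|\sum_{i\in E}\omega_iA_i\Big\|.$$
All three are at most $Cm$ for $j=0$. With $\Lambda=10^6J^4$, the next bounds will be
$$\omega_i'=\tfrac12(1+1/J)\,\omega_i+\Lambda\nu_i.$$
By induction, they never exceed $C\Lambda$.

Partition $E$ into $J$ classes so as to minimize the sum of $|N_{ii'}|^2$ over pairs in the same class [14]. Moving a single index cannot lower this sum. Hence the class of $i$ carries at most $\nu_i/J$ of the total $\nu_i=\sum_{i'\in E}|N_{ii'}|^2$.

Start from $z_i=\frac12$ on $E$, and treat the classes one at a time. For the current class, apply Theorem 2.4 to the four families
$$A_i,\qquad\omega_i'A_i,\qquad\frac{y_iy_i^*}{\omega_i'},\qquad G_i=\sum_{i'\text{ in other classes}}z_{i'}|N_{ii'}|^2(A_i+A_{i'}),$$
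and set $z_i=(1+x_i)/2$ on that class. At the end, let $E_{j+1}=\{i:z_i=1\}$.

For each family, the $J$ steps produce a total deviation of at most $300J\sqrt{\tau\Sigma}$, where $\tau$ bounds the traces and $\Sigma$ bounds the sum over any class. We take the families in turn.

*First family.* We obtain
$$\|A(E_{j+1})-\tfrac12A(E_j)\|\le CJ\sqrt{\alpha_j}.\tag{9}$$

*Second family.* Its traces are at most $C\Lambda$. Its sum over $E$ has norm at most $\Gamma=\frac12(1+1/J)\gamma_j+\Lambda\beta_j$. Thus
$$\gamma_{j+1}\le\tfrac12\Gamma+CJ\sqrt{\Lambda\Gamma}.\tag{10}$$

*Third family.* Condition (8) says that $\|N_E\operatorname{diag}(\omega)^{-1/2}\|\le1$, or equivalently that $\sum_{i\in E}y_iy_i^*/\omega_i\preceq\mathsf I$. The family therefore has sum at most $2J/(J+1)$, and its traces are at most $1/\Lambda$. Hence
$$\Big\|\sum_{i\in E_{j+1}}\frac{y_iy_i^*}{\omega_i'}\Big\|\le\frac J{J+1}+300J\sqrt{2/\Lambda}\le1.$$
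Restricting the vectors $y_i$ to the coordinates in $E_{j+1}$ gives (8) for $E_{j+1}$ and $\omega'$.

*Fourth family.* Consider $\sum z_iz_{i'}|N_{ii'}|^2A_i$, summed over ordered pairs in different classes. Initially, it has norm at most $\beta_j/4$. It is affine in the variables of the current class, with coefficients $G_i$.

These coefficients satisfy $\operatorname{tr}G_i\le2\nu_i\le C$, and their sum over the class is $\preceq\sum_{i\in E}\nu_iA_i$. The pairs within classes add at most $\beta_j/J$ to $\beta_{j+1}$. Therefore
$$\beta_{j+1}\le(\tfrac14+\tfrac1J)\beta_j+CJ\sqrt{\beta_j}.\tag{11}$$

**Solving the recursions.** We use $CJ\sqrt y\le y/J+C^2J^3$ for $y\ge0$. Let $\lambda=\frac14(1+8/J)$. Then $\frac14\le\lambda\le\frac12$, and $\lambda^j\le e^84^{-j}$ for $j\le J$.

From (11), $\beta_{j+1}\le\lambda\beta_j+CJ^3$, so $\beta_j\le C(\lambda^jm+J^3)$. From (10), it follows that
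$$\gamma_{j+1}\le\lambda\gamma_j+C\Lambda(\lambda^jm+J^3).$$
Since $4^{-J}m<4$, this yields $\gamma_J\le C\Lambda(J\lambda^Jm+J^3)\le CJ^7$.

From (9), $\alpha_{j+1}\le(\frac12+\frac1J)\alpha_j+CJ^3$. Hence $\alpha_j\le C(2^{-j}m+J^3)\le C2^{-j}m$, because $2^{-j}m\ge2^J$. In particular $\alpha_J\le C\sqrt m$. Summing (7) and (9), we get
$$\|A(E_J)-\rho A_*\|\le C\rho\sqrt m+\sum_{j<J}2^{j+1-J}\,CJ\sqrt{2^{-j}m}\le CJm^{1/4}.\tag{12}$$

**From sums to projections.** The final selection is $E'=\{i\in E_J:\omega_i\le\frac14\}$. The discarded indices cost little:
$$\|A(E_J)-A(E')\|\le4\gamma_J\le CJ^7\le CJ^{7/2}m^{1/4}.\tag{13}$$
Condition (8) passes to subsets, so $\|N_{E'}\|\le\frac12$. The vectors selected in each $\mathcal I_k$ are thus linearly independent.

Let $U$ have columns $B_kv_i$, for $i\in E'\cap\mathcal I_k$ and $k=1,\dots,m$. Then
$$\sum_kB_k\Pi_kB_k^*=U(\mathsf I+N_{E'})^{-1}U^*,\qquad A(E')=UU^*.$$
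For $|y|\le\frac12$ and any $\eta>0$, we have $|(1+y)^{-1}-1|\le2|y|\le\eta+y^2/\eta$. By (8), the two matrices above therefore differ by at most $\eta\alpha_J+\gamma_J/\eta$. Optimizing $\eta$ gives
$$2\sqrt{\alpha_J\gamma_J}\le CJ^{7/2}m^{1/4}.$$
Together with (12) and (13), this proves the proposition. ∎

## C. Proofs of Lemma 2.2 and Theorem 2.1

**Lemma 2.2.** By definition, $B(\mathsf I+s\mathsf L)B=\mathsf S_F$. This gives $B^2\preceq\mathsf I$ and $M\preceq\mathsf I$.

The vector $\mathsf K(F,s)g$ minimizes $\langle f,(\mathsf I+s\mathsf L)f\rangle-2\operatorname{Re}\langle f,g\rangle$ over $f\in W_F$. Write $f=By$ with $y\in W_F$. The objective becomes $\|y\|^2-2\operatorname{Re}\langle y,Bg\rangle$.

Multiplying $s$ by $1+\rho$ adds the term $\rho\langle y,My\rangle$, and the minimizer becomes $y=(\mathsf I+\rho M)^{-1}Bg$. Adding $F'$ instead imposes $y\perp Bb_e$ for $e\in F'$, and the minimizer becomes $y=(\mathsf I-\Pi)Bg$. ∎

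**Theorem 2.1.** The left-hand side never exceeds $1$, so we may assume $m\ge4^8$. Run Algorithm 1, noting that $m^{-1/2}\le\rho<2m^{-1/2}$.

Let $F_k'$ be the set added to $F_k$ in some round. The matrix $B_k$ annihilates $b_e$ for $e\in F_k$, while the vectors $(B_kb_e)_{e\in F_k'}$ are linearly independent. So $F_k\cup F_k'$ remains independent.

By Lemma 2.2, with $s$ the updated value,
$$\mathsf K(F_k\cup F_k',s)-\mathsf K(F_k,(1+\rho)s)=-B_k(\Pi_k-\rho M_k)B_k-\rho^2B_kM_k^2(\mathsf I+\rho M_k)^{-1}B_k.$$
By Proposition 2.3, one round therefore changes $\frac1m\sum_k\mathsf K(F_k,s)$ by at most
$$CJ^{7/2}m^{-3/4}+\rho^2\le CJ^{7/2}m^{-3/4}.$$
There are at most $C\sqrt m\,\log((2+\kappa)m)$ rounds. By (2), this average starts at $(\mathsf I+\mathsf L)^{-1}$ and ends within $1/m$ of $\frac1m\sum_k\mathsf S_{F_k}$. Summing the errors proves the theorem. ∎

## D. Proof of Proposition 3.1

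**Independent forests.** In (1), an edge that joins trees of sizes $a$ and $a'$ multiplies the weight by $(a+a')/(2aa')\le1$. Each edge is thus absent with probability at least $\frac12$, conditionally on all the others.

The $\lfloor(n-1)/2\rfloor$ interior nodes in even position have disjoint pairs of incident edges. The probability that none of them is isolated in all $m$ forests is therefore at most $(1-4^{-m})^{\lfloor(n-1)/2\rfloor}$. This tends to $0$, since $4^{-m}\ge n^{-2/3}$.

At an interior node $v$ that is isolated in all forests, the average has diagonal entry $1$. On the other hand, $\mathsf I-\mathsf K\succeq\mathsf L/6$, because $\|\mathsf L\|\le4$. Hence $\mathsf K_{vv}\le\frac23$.

**Chosen forests.** We use a counting argument in the spirit of [15]. Let $n=\lfloor(25\lambda\varepsilon)^{-2}\rfloor$ and $q=\lambda n$. By the Gilbert–Varshamov bound, there are $2^{\Omega(n^2)}$ graphs on $n$ nodes, any two of which differ in at least $n^2/16$ edges.

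For two such graphs, the Frobenius norm gives $\|\mathsf L-\mathsf L'\|\ge\|\mathsf L-\mathsf L'\|_{\mathrm F}/\sqrt n\ge\sqrt{n/8}$. Moreover,
$$\mathsf L-\mathsf L'=q\,\mathsf K^{-1}(\mathsf K'-\mathsf K)\mathsf K'^{-1}.$$
Both inverses have norm at most $2$, since both Laplacians have norm at most $n$. Hence $\|\mathsf K-\mathsf K'\|\ge1/(12\lambda\sqrt n)>2\varepsilon$, and no average serves two of these graphs.

For the trivial connection, $\mathsf S_F$ depends only on a partition of the nodes. There are thus at most $m\,n^{nm}$ averages of at most $m$ forests. One of the graphs must require $m=\Omega(n/\log n)$. ∎

## E. Proof of Theorem 3.2

Let $\eta\le\frac12$ be a small universal constant, fixed below, and let $\lambda_0=8/\eta$.

**Decomposition into pieces.** Call *piece* a nonempty, connected, independent edge set $T$. Let $|T|\ge2$ be its number of nodes, and $\mathsf I_T$ the diagonal projection onto these nodes. Then $0\preceq\mathsf I-\mathsf S_T\preceq\mathsf I_T$.

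For any MTSF $F$, the matrix $\mathsf I-\mathsf S_F$ is the sum of $\mathsf I-\mathsf S_T$ over the components $T$ that contain an edge. If $\pi_T$ is the probability that $T$ is a component under (1), then (P1) gives
$$\mathsf I-\mathsf K=\sum_T\pi_T(\mathsf I-\mathsf S_T).$$

If the component of a node $v$ has at least $s$ nodes, it contains a tree on $s$ nodes rooted at $v$. There are at most $4^{s-1}$ rooted plane trees of that size. By (P2), the embeddings of each one have total probability at most $(2d_{\max}/q)^{s-1}$. Hence
$$\sum_{|T|\ge s}\pi_T\mathsf I_T\preceq\eta^{s-1}\mathsf I.\tag{14}$$

**Selection.** Let $s_0$ be the least $s\ge2$ with $m\eta^{s-1}<s$, so that $s_0\le2+\log_2m$. By (14), the pieces of size at least $s_0$ contribute less than $s_0\le C\sqrt m$ to $m(\mathsf I-\mathsf K)$. We ignore them.

For each $2\le s<s_0$, take $m$ copies of each piece $T$ of size $s$, each with rate $\pi_T$. Apply Lemma B.1 to the families $\mathsf I-\mathsf S_T$ and $\mathsf I_T$, with $\tau=s$ and $\Sigma_1=\Sigma_2=m\eta^{s-1}\ge s$. Both deviations are at most $C\sqrt{sm\eta^{s-1}}$.

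Summing over $s$, the selected matrices $\mathsf I-\mathsf S_T$ add up to $m(\mathsf I-\mathsf K)$ within $C\sqrt m$. In addition, each node lies in at most $C_1m\eta^{s-1}$ selected pieces of size $s$, where $C_1$ does not depend on $\eta$.

**Packing.** Colour the selected pieces greedily, in order of decreasing size. A piece of size $s$ shares a node with at most
$$s\cdot C_1m\sum_{s'\ge s}\eta^{s'-1}\le2C_1ms\eta^{s-1}\le4C_1m\eta$$
earlier pieces. Choose $\eta<1/(4C_1)$. Then $m$ colours suffice to give distinct colours to pieces that share a node.

Each colour class, completed by isolated nodes, is an MTSF $F_k$. The sum $\sum_k(\mathsf I-\mathsf S_{F_k})$ equals the sum of the selected matrices. Dividing by $m$ proves the theorem. ∎
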